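# Rapid Mixing for Sparse Constraints of Unbounded Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

Path coupling proves rapid mixing for some constraint problems, such as hypergraph colouring, however many variables each constraint involves. For general constraints, the condition it requires deteriorates linearly with this number, the *arity*. We show that the dependence on arity can be removed.

Suppose that each variable occurs in at most $\Delta$ constraints. Suppose also that, for every variable and every assignment to the others, a random value violates one of that variable's constraints with probability at most $\varepsilon$. We prove that the heat-bath chain is rapidly mixing whenever $\Delta\varepsilon\le 1/8$. The constraints are otherwise arbitrary. The condition is optimal up to a constant factor unless NP = RP.

When each constraint forbids at most one of the $k$ values of any variable, given the others, this gives a fully polynomial randomized approximation scheme for $k\ge 8\Delta^2$. If also no two constraints share more than one variable, then $k>3\Delta$ suffices. As applications, we approximately count $k$-colourings of graphs of arbitrary degree when $k\ge 8\Lambda^2$, where $\Lambda$ is the maximum local edge-connectivity, and nowhere-zero $\mathbb Z_k$-flows in chordal graphs when $k\ge10$.

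## 1 Introduction

Bubley and Dyer [6] introduced path coupling as a general way of deducing rapid mixing from a local calculation. Several of their applications share a notable feature: the size of the constraints does not matter. Their extension of Jerrum's colouring theorem [15] to hypergraphs involves only vertex degrees, and their result for TWICE-SAT allows clauses of any length. The reason is special to these problems. A clause or hyperedge forbids very few patterns, so changing one variable alters the options of very few others.

General constraints behave differently. Consider
$$x_1+x_2+\dots+x_r\ne0 \qquad\text{in }\mathbb Z_k .$$
Like an edge in a colouring problem, this forbids one value of each variable, given the rest. But changing $x_1$ moves the forbidden value of all $r-1$ other variables, and the Hamming distance is expected to grow under any coupling of adjacent states once $r>k$.

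More generally, suppose that each variable lies in at most $\Delta$ constraints of arity at most $r$, and that a proposed value is rejected with probability at most $\varepsilon$. Path coupling then requires $r\Delta\varepsilon$ to be small. The other general criteria known to us also pay for arity.

- The spectral conditions of Hayes [11] and of Leake and Oveis Gharan [18] fail on the example above when $r>k$.
- Barvinok [4] treats weak Lipschitz interactions with a factor $\sqrt r$ in place of $r$, and shows that this factor is necessary for the zero-free region he uses. His theorem does not cover hard constraints.
- The counting local lemma of Liu, Wang, Yin, Zhang and Zhou, and its sampling counterparts (see [1, 14]), require $pD^2$ to be small. Here $p$ bounds the probability that a constraint is violated, and $D$ bounds the number of constraints that it meets, which may be $r(\Delta-1)$.

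We show that the factor $r$ is unnecessary, provided that the bound $\varepsilon$ holds at every assignment, feasible or not. Theorem 1 gives rapid mixing whenever $\Delta\varepsilon\le1/8$. On $n$ variables the relaxation time is $O(n^{1+\alpha})$, where $\alpha\to0$ as $\Delta\varepsilon\to0$. Approximate counting is NP-hard at $\Delta\varepsilon=e+o(1)$, already for binary constraints, so the condition has the right order.

Theorem 2 concerns hard constraints, any two of which share at most one variable. It gives relaxation time $O(n)$ when, at each variable, the fractions forbidden by the individual constraints sum to at most a constant less than $1/3$. Both theorems are proved in Section 2, by arguments about variances.

Section 3 gives applications. Section 3.1 treats constraints which forbid at most one value at a time, including linear inequations. In Section 3.2 a change of variables turns a graph of large degree into a system of small degree and large arity. This lets us count colourings under a condition on local edge-connectivity alone. Section 3.3 treats nowhere-zero flows, and Section 3.4 systems in which each variable occurs at most twice. Section 3.5 examines the hypotheses, and Section 4 lists what remains open.

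### 1.1 Notation and preliminaries

Let $V$ be a set of $n$ variables. Each $v\in V$ takes values in a finite set $C_v$, which carries a positive probability distribution $\nu_v$. Let $\nu$ be the product distribution on $\mathcal X=\prod_v C_v$. We write $x_T$ for the restriction of $x$ to $T\subseteq V$, and $x_{v\to c}$ for $x$ with its value at $v$ replaced by $c$. The set $\{x_{v\to c}:c\in C_v\}$ is the *$v$-line* through $x$.

A *constraint* $e$ has a nonempty scope $S_e\subseteq V$ and a weight $w_e:\mathcal X\to[0,1]$ depending only on $x_{S_e}$. It is *hard* if $w_e$ takes only the values 0 and 1. A finite family of constraints is a *system*, and its distribution is
$$\pi(x)\ \propto\ \nu(x)\prod_e w_e(x).$$
An assignment is *feasible* if it has positive weight. We write $d(v)$ for the number of constraints containing $v$, and $\Delta\ge1$ for an upper bound on these numbers. Put
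$$G_v(x,c)=\prod_{e:\,v\in S_e}w_e(x_{v\to c}),\qquad b_v(x)=1-\sum_{c}\nu_v(c)\,G_v(x,c).$$
The system is *$\varepsilon$-sparse* if $b_v(x)\le\varepsilon$ for all $v\in V$ and **all** $x\in\mathcal X$. For hard constraints, $b_v(x)$ is the probability that a random value of $v$ violates a constraint containing $v$.

Two operations preserve $\varepsilon$-sparseness and increase no degree.

- To *delete* $v$, remove it together with all constraints containing it.
- To *pin* a set $N$ to an assignment of positive probability, substitute that assignment and discard the constraints with scope inside $N$. The new distribution is the conditional distribution of the remaining variables.

If $\varepsilon<1$, any feasible assignment of the system with $v$ deleted extends to $v$. So a feasible assignment can be found greedily. If $\varepsilon<1/2$, any two such assignments have a common feasible value for $v$. By induction on $n$, the feasible assignments are then connected by changes of one variable at a time.

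The *heat-bath chain* chooses $v$ uniformly and resamples $x_v$ from $\pi$, conditional on the other variables. Let $\operatorname{Var}_v f$ be the variance of $f$ under this resampling. The *spectral gap* is the largest $\gamma$ such that
$$\gamma\operatorname{Var}_\pi f\le\frac1n\sum_{v}\mathbf E_\pi\operatorname{Var}_v f\qquad\text{for all }f,$$
and $1/\gamma$ is the relaxation time. The chain is reversible with nonnegative eigenvalues. From any feasible state it is therefore within variation distance $\delta$ of $\pi$ after $\lceil\gamma^{-1}\ln(1/(\delta\pi_{\min}))\rceil$ steps, where $\pi_{\min}$ is the least positive probability.

We use the standard local-to-global argument of spectral independence [2, 3], and include its proof.

**Lemma 1** *Suppose that a system, and every system obtained from it by pinning, satisfies*
$$\operatorname{Var}\Big(\sum_v\varphi_v(x_v)\Big)\le K_m\sum_v\operatorname{Var}\varphi_v(x_v)$$
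*for all functions $\varphi_v$ whenever it has $m\ge2$ variables, where $K_m<m$. Then $\gamma\ge\prod_{m=2}^n(1-K_m/m)$.*

**Proof:** The case $n=1$ is clear. For $n\ge2$, put $\varphi_v=\mathbf E[f\mid x_v]$ and $s=\sum_v\operatorname{Var}\varphi_v$. Then
$$s=\operatorname{Cov}\Big(f,\sum_v\varphi_v\Big)\le(K_n\,s\operatorname{Var}f)^{1/2},$$
so $s\le K_n\operatorname{Var}f$. Hence $(n-K_n)\operatorname{Var}f\le\sum_v\mathbf E\operatorname{Var}(f\mid x_v)$. By induction, the right side is at most $\sum_u\mathbf E\operatorname{Var}_uf$ divided by $\prod_{m=2}^{n-1}(1-K_m/m)$. □

## 2 Two convergence theorems

### 2.1 General constraints

Lemma 1 asks for the variance of a sum of functions of single variables. We bound the variance of a sum of functions of arbitrary *blocks* of variables, since this stronger statement can be proved by eliminating the variables one at a time.

Each block has a weight, and we keep track of the total weight on each variable. Eliminating $v$ creates new dependence on the set $N$ of its neighbours. We account for it with new blocks containing all of $N$, of total weight $O(\varepsilon)$. The size of a block costs nothing. Each variable in $N$ loses a constraint at this step, so it receives such extra weight at most $\Delta$ times.

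For independent variables, the block inequality is the variance drop lemma (see Madiman and Barron [19]). The splitting of a weight into a constant and a small remainder is in the manner of Edwards and Sokal [8]. The passage from conditional to unconditional variances is related to Oppenheim's trickle-down theorem [20] and to localization schemes [7].

We first show that the conditional mean of a function of $v$ depends only weakly on the neighbours of $v$.

**Lemma 2** *Let $\mu$ be a distribution on a finite set $C$, let $a:C\to\mathbb R$, and let $\varepsilon<1/2$. Let $G:C\to[0,1]$ be a random function whose $\mu$-mean $\mu(G)$ is always at least $1-\varepsilon$. Write $m_G$ and $s_G^2$ for the mean and variance of $a$ under the distribution proportional to $G\mu$. Then*
$$\operatorname{Var}(m_G)\le\frac{2\varepsilon}{1-2\varepsilon}\,\mathbf E\,s_G^2 .$$

**Proof:** Let $G'$ be an independent copy of $G$, and let $H=\min(G,G')$. Then $\mu(H)\ge1-2\varepsilon$ and $\mu(G-H)\le\varepsilon$.

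The distribution proportional to $G\mu$ is a mixture of the one proportional to $H\mu$, with weight $t=\mu(H)/\mu(G)$, and a remainder. Its variance is at least the variance of the two component means. This gives
$$(m_G-m_H)^2\le\frac{1-t}{t}\,s_G^2\le\frac{\varepsilon}{1-2\varepsilon}\,s_G^2 .$$
The same holds with $G'$ in place of $G$. Finally,
$$\operatorname{Var}(m_G)=\tfrac12\mathbf E(m_G-m_{G'})^2\le\mathbf E(m_G-m_H)^2+\mathbf E(m_{G'}-m_H)^2 .\qquad\square$$

**Lemma 3 (Block variance)** *Let $0<\varepsilon<1/2$ and $0<W<1$, and suppose that*
$$\kappa:=\frac{\varepsilon(1+W)}{(1-2\varepsilon)(1-W)}\le W .$$
*In an $\varepsilon$-sparse system, take finitely many blocks $T_i\subseteq V$, with weights $\lambda_i\ge0$ such that*
$$\sum_{i:\,u\in T_i}\lambda_i+\kappa\,d(u)\le W\qquad\text{for all }u\in V.\tag{1}$$
*If each $\varphi_i$ depends only on $x_{T_i}$, then*
$$\operatorname{Var}_\pi\Big(\sum_i\lambda_i\varphi_i\Big)\le\sum_i\lambda_i\,\mathbf E_\pi\varphi_i^2 .$$

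**Proof:** We use induction on $n$, over all systems and families of blocks. The case $n=0$ is trivial.

Fix $v\in V$, and let $N$ be the set of other variables that share a constraint with $v$. In this proof $x$ denotes an assignment to $V\setminus\{v\}$. Write $\mathbf E_0$ and $\operatorname{Var}_0$ for expectation and variance in the system with $v$ deleted. The functions $G=G_v$ and $b=b_v$ depend on $x$ only through $x_N$. Define
$$M(F)=\mathbf E_0\sum_c\nu_v(c)\,G(x,c)\,F(x,c),$$
so that $\mathbf E_\pi F=M(F)/M(1)$. Put $\Psi=\sum_i\lambda_i\varphi_i$. It suffices to find a constant $m$ with
$$M\big((\Psi-m)^2\big)\le\sum_i\lambda_iM(\varphi_i^2).\tag{2}$$

*Averaging over $v$.* Let $\bar F(x)$ be the mean of $F(x,\cdot)$ under the distribution proportional to $G(x,\cdot)\nu_v$. Put $D_i=M((\varphi_i-\bar\varphi_i)^2)$, which is zero unless $v\in T_i$. Then
$$M(\varphi_i^2)=\mathbf E_0[(1-b)\bar\varphi_i^2]+D_i .\tag{3}$$
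The blocks containing $v$ have total weight at most $W$. By the Cauchy–Schwarz inequality, $M((\Psi-\bar\Psi)^2)\le W\sum_i\lambda_iD_i$. Taking $m=\mathbf E_0\bar\Psi$, we obtain
$$M\big((\Psi-m)^2\big)\le\mathbf E_0\big[(1-b)(\bar\Psi-m)^2\big]+W\sum_i\lambda_iD_i .\tag{4}$$

*Splitting the weight.* Write $1-b=(1-\varepsilon)+(\varepsilon-b)$. The second term is a function of $x_N$ with values in $[0,\varepsilon]$. Put $\psi=\mathbf E_0[\bar\Psi\mid x_N]-m$ and $\rho=\varepsilon/(1-\varepsilon)$. Conditioning on $x_N$ in the second term gives
$$\mathbf E_0\big[(1-b)(\bar\Psi-m)^2\big]\le(1-\varepsilon)\big(\operatorname{Var}_0\bar\Psi+\rho\,\mathbf E_0\psi^2\big)+\mathbf E_0\big[(\varepsilon-b)\operatorname{Var}_0(\bar\Psi\mid x_N)\big].\tag{5}$$
We bound the two terms by separate uses of the induction hypothesis.

*The pinned term.* Delete $v$ and pin $N$. Each $\bar\varphi_i$ then depends only on the variables in $T_i\setminus(N\cup\{v\})$, and (1) still holds. The induction hypothesis gives $\operatorname{Var}_0(\bar\Psi\mid x_N)\le\sum_i\lambda_i\mathbf E_0[\bar\varphi_i^2\mid x_N]$. Therefore
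$$\mathbf E_0\big[(\varepsilon-b)\operatorname{Var}_0(\bar\Psi\mid x_N)\big]\le\sum_i\lambda_i\,\mathbf E_0[(\varepsilon-b)\bar\varphi_i^2].\tag{6}$$

*The unpinned term.* Let
$$\theta=\frac{2\varepsilon}{(1-2\varepsilon)(1-W)}=\frac{2\kappa}{1+W}<1 .$$
For each $i$ with $v\in T_i$, write $\bar\varphi_i=g_i+\xi_i$, where $g_i=\mathbf E_0[\bar\varphi_i\mid x_{T_i\setminus\{v\}}]$. Conditional on $x_{T_i\setminus\{v\}}$, the function $c\mapsto\varphi_i(x,c)$ is fixed and only $G(x,\cdot)$ is random. Lemma 2, together with $1-b\ge1-\varepsilon$, gives
$$(1-\varepsilon)\,\mathbf E_0\xi_i^2\le\frac{2\varepsilon}{1-2\varepsilon}D_i=\theta(1-W)D_i .\tag{7}$$

Now form a family of blocks in the system with $v$ deleted. Keep every block that does not contain $v$. Replace each block $T_i$ containing $v$ by the first two blocks below, and add the third block once.

| Block | Weight | Function |
|---|---|---|
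| $T_i\setminus\{v\}$ | $(1-\theta)\lambda_i$ | $g_i$ |
| $(T_i\setminus\{v\})\cup N$ | $\theta\lambda_i$ | $g_i+\xi_i/\theta$ |
| $N$ | $\rho$ | $\psi$ |

The weighted sum of all the functions is $\bar\Psi+\rho\psi$. The total weight on a variable outside $N$ is unchanged. The total weight on $u\in N$ rises by at most $\theta W+\rho\le\kappa$, while $d(u)$ falls by at least one. So (1) holds, and the induction hypothesis applies.

Since $\operatorname{Cov}_0(\bar\Psi,\psi)=\mathbf E_0\psi^2$, we have
$$\operatorname{Var}_0(\bar\Psi+\rho\psi)\ge\operatorname{Var}_0\bar\Psi+2\rho\,\mathbf E_0\psi^2 .$$
Also, pointwise,
$$(1-\theta)g_i^2+\theta(g_i+\xi_i/\theta)^2\le\bar\varphi_i^2+\xi_i^2/\theta .$$
Substitute these into the induction hypothesis, cancel $\rho\,\mathbf E_0\psi^2$, and use (7). The result is
$$(1-\varepsilon)\big(\operatorname{Var}_0\bar\Psi+\rho\,\mathbf E_0\psi^2\big)\le\sum_i\lambda_i\Big((1-\varepsilon)\mathbf E_0\bar\varphi_i^2+(1-W)D_i\Big).\tag{8}$$

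Combining (4), (5), (6) and (8) gives
$$M\big((\Psi-m)^2\big)\le\sum_i\lambda_i\Big(\mathbf E_0[(1-b)\bar\varphi_i^2]+D_i\Big).$$
By (3), this is (2). □

**Theorem 1 (General constraints)** *Let $0<\eta<3-2\sqrt2=0.171\ldots$, and put $\lambda=1-\sqrt{8\eta}+\eta$, which is positive. There is a constant $c_\eta>0$ such that every $\varepsilon$-sparse system with*
$$\Delta\varepsilon\le\eta\,(1-2\varepsilon)$$
*has spectral gap $\gamma\ge c_\eta\,n^{-1/\lambda}$. In particular, this applies with $\eta=1/6$ whenever $\Delta\varepsilon\le1/8$.*

**Proof:** We may assume $\varepsilon>0$. The hypothesis implies $\varepsilon<0.13$, and it is preserved by pinning. We give two bounds for the constants $K_m$ of Lemma 1.

First take $W=1-\sqrt{2\eta}$ in Lemma 3. Then
$$\kappa\le\kappa\Delta\le\eta\,\frac{1+W}{1-W}=\sqrt{2\eta}-\eta=W-\lambda .$$
So (1) holds for the blocks $\{v\}$, each with weight $\lambda$. Applying Lemma 3 to centred functions shows that we may take $K_m=1/\lambda$.

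The second bound is needed only for small $m$. Let $\varphi$ be a function of $x_v$, and let $\bar\varphi$ be its conditional mean given all other variables. Lemma 2 gives
$$\operatorname{Var}\bar\varphi\le\frac{2\varepsilon}{1-2\varepsilon}\big(\operatorname{Var}\varphi-\operatorname{Var}\bar\varphi\big),$$
that is, $\operatorname{Var}\bar\varphi\le2\varepsilon\operatorname{Var}\varphi$. Functions of two distinct variables therefore have correlation at most $\sqrt{2\varepsilon}$, and we may take $K_m=1+(m-1)\sqrt{2\varepsilon}$.

For $2\le m\le2/\lambda$, the second bound gives
$$1-K_m/m=(1-1/m)(1-\sqrt{2\varepsilon})\ge1/5 .$$
For $m>2/\lambda$, the first gives $1-K_m/m\ge\exp(-(\lambda m)^{-1}-(\lambda m)^{-2})$. The product of these factors is at least $c_\eta n^{-1/\lambda}$, and Lemma 1 completes the proof. □

**Remark:** The exponent $1/\lambda$ is large for $\eta=1/6$. It is less than 4 for $\eta=1/12$, and it is $1+O(\sqrt\eta)$ as $\eta\to0$. Neither it nor $c_\eta$ depends on the arities, the degrees or the sets $C_v$. ○

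### 2.2 Constraints sharing at most one variable

Call a system *linear* if any two of its constraints share at most one variable. For linear systems of hard constraints we can bound the gap directly. We begin with a single constraint of any arity.

**Lemma 4** *Let $\nu$ be a product distribution on $r$ variables. Let $F$ be a set which has conditional probability at most $p<1/2$ on every line, and let $\pi$ be $\nu$ conditioned on the complement $\Omega$ of $F$. Then, for every $f$,*
$$\Big(1-\frac{2p}{1-p}\Big)\operatorname{Var}_\pi f\le\sum_v\mathbf E_\pi\operatorname{Var}_vf .$$

**Proof:** Put $q=p/(1-p)<1$. All integrals are with respect to $\nu$. For every $x$, let $m_v(x)$ be the mean of $f$ over the part of the $v$-line through $x$ that lies in $\Omega$. Put
$$\mathcal E_v=\int_\Omega(f-m_v)^2=\nu(\Omega)\,\mathbf E_\pi\operatorname{Var}_vf .$$
Extend $f$ to $F$ by setting it equal to $\frac1r\sum_vm_v$ there. Since $m_v$ does not depend on $x_v$, the Efron–Stein inequality [9] gives
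$$\nu(\Omega)\operatorname{Var}_\pi f\le\operatorname{Var}_\nu f\le\sum_v\int(f-m_v)^2=\sum_v\mathcal E_v+\frac1r\sum_{u<v}\int_F(m_u-m_v)^2 .\tag{9}$$

We claim that
$$\int_F(m_u-m_v)^2\le\frac{2q(1+q)}{1-q}\,(\mathcal E_u+\mathcal E_v).\tag{10}$$
It suffices to prove this with all variables other than $u$ and $v$ fixed, so assume that these are the only two. Subtract a constant so that $\int_\Omega f=0$, and write $\langle g,h\rangle=\int_\Omega gh$.

Let $\alpha$ and $\beta$ be the marginals of the measure $\mathbf 1_\Omega\,\nu$. Then $\alpha\ge(1-p)\nu_u$ and $\beta\ge(1-p)\nu_v$. Consider the matrix with entries
$$\frac{\nu_u(c)\nu_v(c')\,\big(1-\mathbf 1_F(c,c')\big)}{\sqrt{\alpha(c)\beta(c')}} .$$
Its largest singular value is 1, corresponding to constant functions. It is a matrix of rank one minus a matrix supported on $F$, and the latter has norm at most $q$ by Schur's test. So its second singular value is at most $q$.

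Now $m_u$ is a function of $x_v$, and $m_v$ is a function of $x_u$. Both have integral zero over $\Omega$. Hence $\langle m_u,m_v\rangle\le q\|m_u\|\|m_v\|$. With $s=\|m_u\|^2+\|m_v\|^2$, it follows that
$$s=\langle f,m_u+m_v\rangle\le\|f\|\sqrt{(1+q)s} .$$
Thus $s\le(1+q)\|f\|^2$, and
$$\mathcal E_u+\mathcal E_v=2\|f\|^2-s\ge\frac{1-q}{1+q}\,s .$$
On the other hand, $m_u$ is constant on $u$-lines, so $\int_Fm_u^2\le q\|m_u\|^2$, and likewise for $v$. Hence $\int_F(m_u-m_v)^2\le2qs$. This proves (10).

By (9) and (10),
$$\nu(\Omega)\operatorname{Var}_\pi f\le\frac{1+q+2q^2}{1-q}\sum_v\mathcal E_v .$$
The lemma follows because $(1-2q)(1+q+2q^2)=1-q-4q^3\le1-q$. □

For a hard constraint $e$, let $p_e$ be the largest conditional $\nu$-probability that $e$ is violated on a $v$-line, over all $v\in S_e$ and all such lines. Put
$$\sigma=\max_v\sum_{e:\,v\in S_e}p_e .$$
The system is then $\sigma$-sparse.

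**Theorem 2 (Linear systems)** *A linear system of hard constraints with $\sigma<1/3$ has spectral gap*
$$\gamma\ge\frac{1-3\sigma}{(1-\sigma)\,n}.$$

**Proof:** We use Knabe's method [17] of squaring a sum of projections. Let $A_vf$ be $f$ minus its conditional mean given the variables other than $v$. This is an orthogonal projection in $L^2(\pi)$. Put $L=\sum_vA_v$ and $L_e=\sum_{v\in S_e}A_v$.

If $u$ and $v$ share no constraint, they are independent given the other variables. Then $A_u$ and $A_v$ commute, so $A_uA_v\succeq0$. Every other pair of distinct variables shares exactly one constraint. Therefore
$$L^2\succeq L+\sum_e(L_e^2-L_e).\tag{11}$$

Fix $e$ and condition on the variables outside $S_e$. By linearity, each other constraint now restricts at most one variable of $S_e$. Together they remove probability at most $\sigma-p_e$ from its values. The conditional distribution is therefore as in Lemma 4, with
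$$p=\frac{p_e}{1-\sigma+p_e}<\frac12 .$$
So every nonzero eigenvalue of $L_e$ is at least $1-2p_e/(1-\sigma)$. Substituting in (11),
$$L^2\succeq L-\frac2{1-\sigma}\sum_ep_eL_e\succeq\frac{1-3\sigma}{1-\sigma}\,L .$$
Since $\sigma<1/2$, the feasible assignments are connected, and the kernel of $L$ consists of the constants. The transition operator of the chain is $I-L/n$, so the theorem follows. □

## 3 Applications

In the counting problems below, constraints are hard and can be tested in polynomial time, and each $\nu_v$ is uniform on $k$ values. Then $\pi_{\min}\ge k^{-n}$, so an inverse polynomial gap gives an almost uniform sampler. The hypotheses on the constraint systems are preserved by pinning, so the reduction of Jerrum, Valiant and Vazirani [16] gives a fully polynomial randomized approximation scheme (*fpras*). Running times are polynomial in $k$ as well as in the size of the instance.

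### 3.1 Thin constraints and linear inequations

Call a hard constraint *thin* if it forbids at most one value of each of its variables, given the others. Equivalently, any two of its forbidden patterns differ in at least two places. For a system of thin constraints we have $\sigma\le\Delta/k$, and we may take $\varepsilon=\Delta/k$.

**Corollary 1** *There is an fpras for the number of solutions of a system of thin constraints, of any arities, in each of the following cases:*

1. *$k\ge8\Delta^2$;*
2. *the system is linear and $k>3\Delta$.*

These follow from Theorems 1 and 2 respectively. If $k\ge14\Delta^2$, we may take $\eta=1/12$, and the relaxation time is $O(n^4)$. In the second case it is at most $n(k-\Delta)/(k-3\Delta)$.

A linear inequation $\sum_{v\in S}a_vx_v\ne a_0$ over $\mathbb F_k$ or $\mathbb Z_k$ is thin when its coefficients are invertible. So we can approximately count the points of $\mathbb F_k^n$ outside an arrangement of hyperplanes, provided that each coordinate appears in at most $\sqrt{k/8}$ of their equations.

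The constraint that a hyperedge is not monochromatic is also thin. For that particular constraint the bound of [6] is better, since it uses the form of the forbidden patterns.

### 3.2 Colourings of graphs with small local edge-connectivity

Let $\Lambda(H)$ be the largest number of edge-disjoint paths joining any two distinct vertices of a graph $H$. This is at most the maximum degree. It can remain bounded while $H$ has arbitrarily many vertices of arbitrarily large degree.

It has been conjectured that chromatic roots are bounded in terms of $\Lambda$ (see Jackson and Sokal [13]), and Royle and Sokal [21] proved this for series-parallel graphs. The following is an algorithmic statement in the same direction, though it says nothing about complex roots. The general results on sampling colourings, from [15] to [5], are stated in terms of the maximum degree. We know of no earlier one that depends on $\Lambda$ alone.

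**Corollary 2** *There is an fpras for the number of proper $k$-colourings of a graph $H$ whenever $k\ge8\Lambda(H)^2$.*

**Proof:** We may assume that $H$ is connected and has an edge. By the theorem of Gomory and Hu [10], we can find in polynomial time a tree $\mathcal T$ on the vertices of $H$ with the following property. For each edge $st$ of $\mathcal T$, the two components of $\mathcal T-st$ form a minimum $s$–$t$ cut of $H$. By Menger's theorem, each such cut has at most $\Lambda(H)$ edges.

Root $\mathcal T$ and take the colours to be $\mathbb Z_k$. A colouring is specified uniquely by the colour of the root and the colour differences $x_a$ along the edges $a$ of $\mathcal T$. An edge $uv$ of $H$ is properly coloured exactly when
$$\sum_{a\text{ on the }u\text{–}v\text{ path of }\mathcal T}\pm\,x_a\ne0,$$
where the signs record the direction of travel. This constraint is thin. It contains $x_a$ exactly when $uv$ crosses the cut of $a$, so we may take $\Delta=\Lambda(H)$. Apply Corollary 1 and multiply by $k$. □

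The paths in $\mathcal T$ can be arbitrarily long, so the argument needs a theorem with no dependence on arity. In terms of colourings, a step of the chain adds a constant to all the colours on one side of a cut.

### 3.3 Nowhere-zero flows

Fix an orientation of a graph $H$. A *$\mathbb Z_k$-flow* assigns elements of $\mathbb Z_k$ to the edges so that inflow equals outflow at every vertex. It is *nowhere-zero* if no edge receives 0. Chains which add multiples of short cycles to a flow were used by Huijben, Patel and Regts [12] for the low-temperature Potts model. Here we need no bound on the number of cycles through an edge.

**Corollary 3** *There is an fpras for the number of nowhere-zero $\mathbb Z_k$-flows of $H$ in each of the following cases:*

1. *we are given cycles of length at most $\ell$ which generate all $\mathbb Z_k$-flows, and $k\ge8\ell^2$;*
2. *$H$ is simple, its triangles generate all $\mathbb Z_k$-flows, and $k\ge10$.*

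**Proof:** Let $Z_1,\dots,Z_n$ be the unit flows around the generating cycles. The map $x\mapsto\sum_ix_iZ_i$ is a homomorphism from $\mathbb Z_k^n$ onto the group of flows. Each fibre has size $k^{n-h}$, where $h$ is the cyclomatic number of $H$.

If some edge lies in none of the cycles, the answer is zero. Otherwise each edge imposes a thin constraint on $x$, and each variable occurs in at most $\ell$ of these. Part 1 follows from the first case of Corollary 1.

In a simple graph, two distinct edges lie in at most one common triangle. So in part 2 the system is linear with $\Delta=3$, and the second case of Corollary 1 applies. □

The fundamental cycles of a breadth-first tree show that part 1 applies to every connected graph of diameter $D$, with $\ell=2D+1$. Part 2 applies to every chordal graph, since a longer cycle can be split along a chord.

### 3.4 Two occurrences of each variable

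When each variable occurs at most twice, as in TWICE-SAT, the assumption of linearity can be dropped from Theorem 2.

**Corollary 4** *A system of hard constraints with $\Delta\le2$ and $\sigma<1/3$ has spectral gap at least*
$$\frac1n\Big(\frac{1-3\sigma}{1-\sigma}\Big)^2 .$$
*In particular, for thin constraints with $\Delta\le2$ and $k\ge7$, the relaxation time is at most $25n$.*

**Proof:** Group the variables into *cells*, according to the set of constraints in which they occur. Regard each cell as one variable. Two constraints share at most one cell, so the new system is linear. No $p_e$ increases, since a line in the direction of a cell is a disjoint union of lines of the original system.

Put $\gamma_0=(1-3\sigma)/(1-\sigma)$. By Theorem 2, $\gamma_0\operatorname{Var}f$ is at most the sum, over the cells, of the expected variance of $f$ given all variables outside the cell.

Under this conditioning, the variables of the cell have a product distribution conditioned to avoid a set of probability at most $\sigma$ on every line. Lemma 4 bounds the variance within the cell by $\gamma_0^{-1}$ times the sum of the expected variances at its variables. Summing over cells gives the result. □

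### 3.5 The role of the hypotheses

**The order of the conditions.** Take a graph of maximum degree $\Delta\ge3$ and give each vertex $k$ values. Forbid the two ends of an edge from both taking the value 1. This system is linear, thin and $(1/k)$-sparse. Its number of solutions is $(k-1)^n$ times the hard-core partition function at activity $1/(k-1)$. By the theorem of Sly and Sun [22], there is no fpras unless NP = RP when
$$\frac1{k-1}>\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}=\frac{e+o(1)}\Delta .$$
So the conditions on $\Delta\varepsilon$ in Theorem 1 and on $\sigma$ in Theorem 2 are both optimal up to constant factors.

**Infeasible assignments.** Merge all the constraints of this example into one. Then every variable occurs once, and $b_v(x)\le1/k$ at every feasible $x$. The problem is nevertheless hard for each fixed $k\ge2$, since the graph may have arbitrarily large degree. So it is not enough to require sparseness at feasible assignments.

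**Influence from a boundary.** Theorem 1 holds in cases where worst-case boundary influence does not decay. Take a complete $r$-ary tree, with $r$ odd, and uniform variables in $\{-1,1\}$. Give each internal vertex a constraint of weight 1 if it agrees with the majority of its children, and weight $1-p$ otherwise. Then $\Delta=2$ and the system is $2p$-sparse. Theorem 1 applies for $0<p\le1/32$ and every $r$.

Pin all leaves to $+1$, and put $\tau=p/(2-p)$. The children of a vertex are then independent, and its conditional mean given them is $\tau$ times their majority. If their means are at least $\tau/2$, Hoeffding's inequality shows that the majority is $-1$ with probability at most $e^{-r\tau^2/8}$. This is at most $1/4$ for large $r$. By induction the root has mean at least $\tau/2$ at every depth, and pinning the leaves to $-1$ reverses the sign.

## 4 Conclusions and further work

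For $\varepsilon$-sparse systems, a constant bound on $\Delta\varepsilon$ gives rapid mixing at every arity, and this is the right condition up to the value of the constant. The independence of arity which Bubley and Dyer found in particular problems therefore holds for all such systems. It also allows changes of variables that lower the degree at the expense of long constraints, as in Section 3.2.

Three questions remain open here.

1. For general thin constraints we need $k$ of order $\Delta^2$. We obtain order $\Delta$ only for linear systems. If $k\ge C\Delta$ sufficed in general, Corollary 2 would hold with $k\ge C\Lambda$.
2. Theorem 1 gives relaxation time $n^{1+O(\sqrt{\Delta\varepsilon})}$. We have not proved a bound of $O(n)$ under its hypothesis, or a mixing time of $O(n\log n)$ under the hypothesis of either theorem.
3. We do not know the best constant in Theorem 1, or whether constraints of large arity become hard at a smaller value of $\Delta\varepsilon$ than binary ones.
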